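# An Exponential Separation Between Self-supervised Learning and Misspecified Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A proposed explanation for the success of self-supervised learning is that it never commits to a probabilistic model. In topic modeling, the evidence that such a commitment is costly comes from experiments in which the wrong model has fixed topics. That cost could be an artifact, since Latent Dirichlet Allocation (LDA) with enough topics approximates every topic model. We prove that the cost persists until the number of topics is exponential. On short documents from a Correlated Topic Model with $K$ topics, softmax regression trained to predict one masked word becomes nearly Bayes-optimal in polynomial time. On the same documents, exact inference in any pure topic, LDA or Pachinko Allocation model with at most $\exp(K^\gamma)$ topics is at expected total variation distance at least $0.99$ from the Bayes predictor, for a constant $\gamma>0$. The bound is unconditional and holds for all choices of topics and hyperparameters. For covariance of rank $r$, we determine the required number of topics to be $\exp(\tilde\Theta(r))$.

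## 1 Introduction

Models such as word2vec (Mikolov et al., 2013) and BERT (Devlin et al., 2019) learn from raw text by hiding words and predicting them from the remaining ones. This form of self-supervised learning (SSL) has largely displaced the older practice of fitting a latent variable model and computing its posterior.

Why should SSL do better? Luo et al. (2023) suggested an answer in the setting of topic models. They proved that the minimizer of the reconstruction objective recovers posterior moments of the topic proportions under every prior, whereas Bayesian inference must be told the prior. Their experiments support this view. On data from a Correlated Topic Model (CTM), for instance, SSL beats inference under both LDA and the Pachinko Allocation Model (PAM).

Their theorems establish that SSL succeeds, but not that the alternative fails. In their synthetic experiments the misspecified models keep the true topics and use preset priors. A practitioner would refit the model and add topics to absorb the correlations. With unlimited topics this always works, because LDA can devote one topic to each possible kind of document. If a moderate number of extra topics sufficed, obliviousness to the prior would be only a convenience.

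We show that no moderate number suffices. For a CTM whose covariance is a random matrix of rank $r$, the pure topic model, LDA and PAM all need $\exp(\tilde\Omega(r))$ topics, however they are fitted. The same holds for every exchangeable prior. Up to logarithmic factors in the exponent, these models are no more efficient than a lookup table. In contrast, the simplest self-supervised learner succeeds in polynomial time without knowing the model.

### 1.1 Related Works

**Theory of Self-Supervised Learning.** Tosh et al. (2021) and Luo et al. (2023) relate self-supervised objectives to topic posteriors. Further downstream guarantees appear in Lee et al. (2021), Saunshi et al. (2021) and Wang (2026). Li et al. (2023) and Cagnetta & Christensen (2026) analyze learning on topic data. These works do not bound the performance of an optimally fitted misspecified model. Our data distribution is a version of the log-linear model of Arora et al. (2016b), and our positive result adapts their explanation of why averaging word vectors works. Our main contribution is the lower bound.

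**Expressive Power of Topic Models.** Blei & Lafferty (2007) found empirically that the CTM completes partially observed documents better than LDA. Salakhutdinov & Hinton (2009) argued that mixing topics cannot give predictions sharper than the topics themselves. That argument does not apply here, since our Bayes predictor is itself a mixture of $K$ topics. Exponential lower bounds are known for representing *joint* distributions by mixtures of products (Montúfar & Morton, 2015) and by sum-product networks (Martens & Medabalimi, 2014). Bounds on joint distributions do not rule out accurate masked prediction, because a model can give real documents negligible probability and still have the right conditionals on them. See Cai & Shi (2026) on this distinction.

**Theory of Topic Inference.** Sontag & Roy (2011) prove computational hardness results for inference in LDA. Our bound allows unlimited computation. Arora et al. (2016a) give accurate prior-free inference for documents that are long relative to the number of topics they contain, and we study the opposite regime. Our proof uses the classical expansion of Dirichlet models over partitions of the words; see Do et al. (2025) for a recent treatment of the relation between LDA and mixtures. Paying for the partition by a union bound is in the spirit of multi-partition communication complexity (Ďuriš et al., 2004).

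### 1.2 Outline

Section 2 defines the models and the objective. Section 3 gives the guarantee for SSL. Section 4 states the lower bound, explains its proof and shows that it is nearly tight. Complete proofs are in Appendices A and B.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}(p,q)=\|p-q\|_1/2$. Logarithms are natural, and tildes hide powers of $\log K$. The letter $C$ denotes constants that depend only on the depth $D$ and the anchor mass $a$ defined below. Throughout, $K$ is sufficiently large in terms of $D$ and $a$.

### 2.1 Topic Models

A topic model consists of a column-stochastic matrix $A\in\mathbb R^{V\times K}$ and a prior on topic proportions $w$. A document draws $w$ once. Each of its words then independently draws a topic $\kappa_i\sim w$ and is sampled from column $\kappa_i$ of $A$. Documents have $n$ visible words $x=(x_1,\dots,x_n)$ and one masked word $y$. The Bayes predictor of $y$ is
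$$f^*(x)=A\,\mathbb E[w\mid x].$$

We assume that $A$ has no zero row. A word is an *anchor* of topic $k$ if no other topic emits it (Arora et al., 2012). We say $A$ has *anchor mass* $a>0$ if every topic gives its anchors total probability at least $a$. The case $a=1$ means that the topics have disjoint vocabularies.

**Definition 2.1 (Random low-rank CTM).** Let $\sigma^2=\frac14\log K$, and let the rank $r$ and the length $n$ satisfy
$$r\ge\log^6K,\qquad r^3\le n\le K^{1/200}.$$
Draw $U\in\mathbb R^{K\times r}$ once, with independent rows $u_k\sim N(0,I_r/r)$. Each document draws $\xi\sim N(0,I_r)$ and sets
$$g=\sigma U\xi,\qquad w=\mathrm{softmax}(g).$$

This is the CTM of Blei & Lafferty (2007) with covariance $\sigma^2UU^\top$. All our results hold on a single event for $U$ of probability $1-o(1)$, on which we call $U$ *regular* (Lemma A.1). Expectations in the theorems are taken with $U$ fixed.

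### 2.2 Misspecified Models

A fitted model $Q$ has its own topics $b_1,\dots,b_M$, which are arbitrary distributions on the vocabulary, and its own prior on proportions $\omega$. It predicts by exact inference:
$$f_Q(x)=\sum_{\ell=1}^M\mathbb E_Q[\omega_\ell\mid x]\,b_\ell .$$
We require $Q$ to give every document positive probability, so that its posterior is defined.

**Definition 2.2 (Tree model).** We call $Q$ a *tree model of depth $D$* if its prior has one of the following forms.

1. *Dirichlet tree* (Dennis, 1991). The $M$ topics are the leaves of a rooted tree, all at depth $D$. The root has weight one. Each internal node independently splits its weight among its children by a Dirichlet distribution with arbitrary positive parameters.
2. *Exchangeable prior.* The law of $\omega$ is any distribution invariant under permutations of the topics. Here $D=1$, and the topics are the children of the root.

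LDA (Blei et al., 2003) is a Dirichlet tree of depth one. PAM (Li & McCallum, 2006) is a Dirichlet tree of depth two, with one leaf for each pair of a super-topic and a topic. A pure topic model with weights $\pi$ is the limit of LDA with parameters $\varepsilon\pi$ as $\varepsilon\to0$. Its predictions converge as well, so our lower bound covers it.

### 2.3 Self-supervised Learning

We use the reconstruction-based objective with one masked word,
$$L(f)=\mathbb E\left[-\log f(x)_y\right].$$
The excess loss of $f$ is $L(f)-L(f^*)=\mathbb E\,\mathrm{KL}(f^*(x)\,\|\,f(x))$.

Our learner is softmax regression, $f_\Theta(x)=\mathrm{softmax}(\Theta\bar x)$, where $\bar x$ is the vector of relative word frequencies and $\Theta\in\mathbb R^{V\times V}$. It starts at $\Theta=0$, makes one pass of stochastic gradient descent (SGD) over $N$ unlabeled documents with step size $N^{-1/2}$, and averages the iterates. We call the resulting predictor $\hat f$.

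**Theorem 2.3 (Informal).** *On documents from the random low-rank CTM with disjoint topic vocabularies, $\hat f$ is nearly Bayes-optimal for polynomial $N$. Every tree model of subexponential size puts almost all of its predicted probability in the wrong place.*

## 3 Guarantees for the Reconstruction-Based Objective

We first show that a document nearly determines its word distribution, and that SSL learns to extract it.

**Theorem 3.1.** *Consider Definition 2.1 with $U$ regular and $A$ of anchor mass $a$. Then*
$$\mathbb E\,\mathrm{TV}(f^*(x),Aw)\le C/\sqrt r .$$
*If $a=1$ and $N\ge V^8$, then in expectation over the training documents,*
$$L(\hat f)-L(f^*)\le \frac Cr,\qquad \mathbb E\,\mathrm{TV}(\hat f(x),f^*(x))\le\frac C{\sqrt r}.$$

The reason is that the average of $u_{\kappa_i}$ over a document is close to $\sigma\xi/r$. The logits $g$ are therefore nearly linear in the word frequencies. When $a=1$, summing $\hat f(x)$ over the vocabulary of each topic recovers $\mathbb E[w\mid x]$ with the same error. The proof is in Appendix A.

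## 4 Lower Bounds for Misspecified Models

The fitted model may now depend arbitrarily on $U$, $A$ and $n$. The bound therefore covers every method of choosing its parameters and every amount of training data.

**Theorem 4.1 (Main Result).** *Consider Definition 2.1 with $U$ regular and $A$ of anchor mass $a$. Every tree model $Q$ of depth $D$ with $M\le\exp(r/\log^4K)$ topics satisfies*
$$\mathbb E\,\mathrm{TV}\big(f_Q(x),f^*(x)\big)\ \ge\ a-C\sqrt{\frac{\log n}{\log K}} .$$

If $a=1$ and $Q$ uses the true topics, the left side equals the expected TV distance between the two posterior means of $w$. This is the quantity measured by Luo et al. (2023). Combining Theorems 3.1 and 4.1 gives the separation.

**Corollary 4.2.** *For every $\delta\in(0,1/2)$ and $D$ there is $\gamma>0$ such that the following holds for large $K$. Take $r=\lceil K^{2\gamma}\rceil$, $n=r^3$, a regular $U$ and any $A$ with disjoint topic vocabularies.*

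1. *SSL reaches excess loss $O(K^{-2\gamma})$ and expected TV error $O(K^{-\gamma})$ in time polynomial in $V$.*
2. *Every tree model of depth $D$ with at most $\exp(K^\gamma)$ topics has excess loss at least $\log\frac1{2\delta}$ and expected TV error at least $1-\delta$.*

**Proof idea.** Call a topic *active* if $g_k\ge\sigma^2/2$. Active topics form a polynomially small fraction of all topics, yet they carry almost all of $w$. The masked word typically comes from an active topic that has not appeared in $x$. Consider LDA, and draw from its posterior an assignment of the visible words to fitted topics. The proof combines two facts.

First, the masked word is exchangeable with the visible words. The prediction made from one posterior assignment cannot give much more than $1/n$ to most of these words, so it cannot do so for the masked word either. Mass above order $1/n$ on a single true topic is therefore wasted. To predict well, a *single* assignment must point to $\Omega(n)$ unseen active topics.

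Second, once we know which words share a fitted topic, each block of words chooses that topic almost independently of the other blocks. A small block knows little about $\xi$, so each unseen active topic that it points to costs a factor $K^{-\Omega(1)}$ in probability. Large blocks are few, and each has only $M$ choices. The partition may depend on the whole document, but there are only $n^{O(n)}$ partitions. Hence an assignment points to only $O(n\log n/\log K)$ unseen active topics. Appendix B makes both steps precise.

**Tightness.** The size bound in Theorem 4.1 is optimal up to logarithmic factors in the exponent.

**Theorem 4.3.** *In the setting of Theorem 4.1, some pure topic model with at most $\exp(r\log K)$ topics has excess loss at most $1/n$. Some LDA model of the same size has excess loss at most $2/n$.*

**Where the advantage of SSL comes from.** A probabilistic model must use the same topics to explain the visible words and to predict the masked word. The first step of the proof uses this constraint, and the theorem is false without it.

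To see this, take $A=I$ and a pure topic model with $b_k(v)=\exp(\frac rn\langle u_k,u_v\rangle)/Z_k$ and prior weights proportional to $Z_k^n$. Its posterior over $k$ is exactly the nearly optimal predictor $f_0$ of Appendix A.2. Its own word predictions nevertheless obey Theorem 4.1. A self-supervised predictor is free to read words with one set of parameters and predict them with another.

## 5 Conclusion and Limitations

We proved that refitting and enlarging a misspecified topic model need not remove the advantage of self-supervised learning. On a random CTM, the other three model families studied by Luo et al. (2023) need exponentially many topics to match a convex self-supervised learner.

The result is asymptotic, and we have not optimized its constants. It concerns documents much shorter than the number of topics. Some such restriction is necessary, since for $a=1$ and $n\gg K$, LDA with the true topics is already accurate. The bound applies to the model's own predictions under exact inference. By the example above, it cannot extend to arbitrary decoders trained on the model's posterior. We do not know whether a large CTM can likewise be defeated on data that is easy for SSL.

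## A Omitted Proofs in Section 3

In both appendices we use
$$s=\lceil r/\log^4K\rceil,\qquad q=2K^{-1/32},\qquad G=\{k:g_k\ge\sigma^2/2\}.$$

### A.1 Regularity of the Random CTM

Given $U$, call $\xi$ *typical* if

- (T1) $w_k\le 3K^{-1}e^{g_k-\sigma^2/2}$ for every $k$;
- (T2) $\|\sum_kw_ku_k-\sigma\xi/r\|\le2K^{-1/4}$;
- (T3) $\sum_kw_k^2\le K^{-1/2}$;
- (T4) $\sum_{k\notin G}w_k\le K^{-1/64}$.

Call $U$ *regular* if $\mathbb P_\xi(\xi\text{ is not typical})\le K^{-1/100}$ and
$$\Big\|\sum_k\lambda_ku_k\Big\|^2\le\Big(1+\frac1{\log K}\Big)\|\lambda\|^2\quad\text{for all $\lambda$ with at most $3s$ nonzero entries.}\tag{1}$$
In particular, $\|u_k\|^2\le2$ for regular $U$.

**Lemma A.1.** *$U$ is regular with probability $1-o(1)$.*

*Proof.* A fixed $3s\times r$ submatrix of $U$ has operator norm above $1+\sqrt{3s/r}+\eta$ with probability at most $e^{-r\eta^2/2}$ (Davidson & Szarek, 2001). Take $\eta=1/(4\log K)$ and note that $\sqrt{3s/r}=O(\log^{-2}K)$. A union bound over at most $K^{3s}=\exp(O(r/\log^3K))$ submatrices gives (1).

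Let $\rho^2=\sigma^2\|\xi\|^2/r$. By the chi-square tail bound, $|\rho^2-\sigma^2|\le1/4$ except with probability $2\exp(-r/(8\log^2K))\le1/K$. Fix such a $\xi$ and regard $U$ as random. The $g_k$ are then independent $N(0,\rho^2)$ variables.

Put $X_k=e^{g_k-\rho^2/2}$, so that $w_k=X_k/\sum_jX_j$. Tilting the law of $u_k$ by $X_k$ shifts its mean to $\sigma\xi/r$, and tilting by $X_k^2$ shifts it to $2\sigma\xi/r$. Hence
$$\mathbb EX_k=1,\qquad\mathbb EX_k^2=e^{\rho^2}\le2K^{1/4},$$
$$\mathbb E\big[X_k(u_k-\sigma\xi/r)\big]=0,\qquad \mathbb E\big[X_k^2\|u_k-\sigma\xi/r\|^2\big]=e^{\rho^2}(1+\rho^2/r)\le4K^{1/4}.$$
Also,
$$\mathbb E\big[X_k\mathbf 1\{k\notin G\}\big]\le\mathbb E\big[X_ke^{\sigma^2/4-g_k/2}\big]=e^{\sigma^2/4-3\rho^2/8}\le2K^{-1/32}.$$

By Chebyshev's inequality, $\sum_kX_k\ge K/2$ except with probability $8K^{-3/4}$. This event gives (T1), because $2e^{1/8}\le3$. On the same event, Markov's inequality shows that (T2), (T3) and (T4) fail with probability at most $4K^{-1/4}$, $8K^{-1/4}$ and $4K^{-1/64}$ respectively.

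So $\xi$ is atypical with probability $O(K^{-1/64})$ over $(U,\xi)$. Markov's inequality over $U$ completes the proof. ∎

### A.2 Proof of Theorem 3.1

Let $\mathcal R(f)=\mathbb E\,\mathrm{KL}(Aw\,\|\,f(x))$. This is nonnegative and differs from $L(f)$ by a constant.

**A nearly optimal predictor.** Let $a_k\ge a$ be the probability that topic $k$ emits an anchor. Set $\phi(v)=u_k/a_k$ if $v$ is an anchor of topic $k$, and $\phi(v)=0$ if $v$ is not an anchor. Define
$$h(x)=\frac rn\sum_{i=1}^n\phi(x_i),\qquad f_0(x)=A\,\mathrm{softmax}(Uh(x)),\qquad \Delta=h(x)-\sigma\xi .$$
By data processing and Hoeffding's lemma,
$$\mathrm{KL}(Aw\,\|\,f_0(x))\le\log\sum_kw_ke^{\langle u_k,\Delta\rangle}-\sum_kw_k\langle u_k,\Delta\rangle\le\tfrac12\max_k\langle u_k,\Delta\rangle^2\le\|\Delta\|^2 .$$
Given $\xi$, the vectors $\phi(x_i)$ are independent, with mean $\sum_kw_ku_k$ and squared norm at most $2/a^2$. For typical $\xi$, (T2) gives
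$$\mathbb E\big[\|\Delta\|^2\mid\xi\big]\le r^2\Big(\frac2{a^2n}+4K^{-1/2}\Big)\le\frac Cr.$$
We always have $\|\Delta\|^2\le4r^2/a^2+2\sigma^2\|\xi\|^2$. By Cauchy–Schwarz, atypical $\xi$ contribute at most $Cr^2K^{-1/200}\le C/r$.

Therefore $\mathcal R(f^*)\le\mathcal R(f_0)\le C/r$, and Pinsker's inequality gives the first claim.

**Learning it by SGD.** Let $a=1$, and let $k(v)$ be the topic of word $v$. Define
$$\Theta^\circ_{vv'}=\log\Big(A_{v,k(v)}+\frac1{rV}\Big)+r\langle u_{k(v)},u_{k(v')}\rangle .$$
The entries of $\bar x$ sum to one, so $f_{\Theta^\circ}(x)_v$ is proportional to $(A_{v,k(v)}+\frac1{rV})e^{\langle u_{k(v)},h(x)\rangle}$. Thus $f_{\Theta^\circ}\ge f_0/(1+1/r)$ entrywise, and $\mathcal R(f_{\Theta^\circ})\le C/r$. Since $V\ge K\ge r^{600}$, we also have $\|\Theta^\circ\|_F^2\le V^3$.

The loss on each document is convex in $\Theta$, and its gradient has squared Frobenius norm at most $2$. The standard bound for averaged SGD with step $\eta$ (Shalev-Shwartz & Ben-David, 2014, Chapter 14) gives
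$$\mathbb E\,L(\hat f)-L(f_{\Theta^\circ})\le\frac{\|\Theta^\circ\|_F^2}{2\eta N}+\eta\le\frac1V$$
for $\eta=N^{-1/2}$ and $N\ge V^8$. Hence $\mathbb E\,L(\hat f)-L(f^*)\le\mathbb E\,\mathcal R(\hat f)\le C/r$. Pinsker's inequality gives the TV bound. ∎

## B Omitted Proofs in Section 4

Fix a regular $U$. Let $\kappa_1,\dots,\kappa_n$ be the true topics of the visible words, and let $\kappa_{n+1}$ be that of $y$. Define
$$\mathcal E=\{\xi\text{ is typical and }\kappa_1,\dots,\kappa_n\text{ are distinct}\},\qquad G'=G\setminus\{\kappa_1,\dots,\kappa_n\}.$$
For $c\in\mathbb R^K$ and $S\subseteq[K]$, write $c(S)=\sum_{k\in S}c_k$. For a measure $F$ on words, write $F[k]$ for its mass on the anchors of topic $k$.

### B.1 A Few Words Cannot Locate Many Active Topics

**Lemma B.1.** *Let $I\subseteq[n]$ with $|I|\le2s$. Let $c\in[0,1]^K$ be a random vector with $\sum_kc_k\le s$, whose conditional law given $(\xi,\kappa,x)$ depends only on $x_I$. Then for all $t>0$,*
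$$\mathbb P\big(\mathcal E,\ c(G')\ge t\big)\le100^sq^t .$$

*Proof.* Let $m=|I|$. Fix distinct topics $k_I=(k_i)_{i\in I}$ and a set $T$ of at most $s$ other topics. We use (T1), the inequality $\mathbf 1\{k\in G\}\le e^{g_k/2-\sigma^2/4}$, and then (1):
$$
\begin{aligned}
&\mathbb P(\xi\text{ typical},\ \kappa_I=k_I,\ T\subseteq G)\\
&\quad\le(3/K)^me^{-m\sigma^2/2-|T|\sigma^2/4}\ \mathbb E\exp\Big(\sum_{i\in I}g_{k_i}+\frac12\sum_{k\in T}g_k\Big)\\
&\quad\le(3/K)^m\exp\Big(-\frac{m\sigma^2}2-\frac{|T|\sigma^2}4+\Big(\frac{\sigma^2}2+\frac18\Big)\Big(m+\frac{|T|}4\Big)\Big)\\
&\quad\le(4/K)^mq^{|T|}.
\end{aligned}\tag{2}
$$
For $|T|>s$, passing to a subset gives the bound $(4/K)^mq^s$.

Let $c'$ be $c$ with the coordinates $\kappa_I$ set to zero. Then $c(G')\le c'(G)$, and
$$q^{-c'(G)}=\sum_{T\subseteq[K]}\mathbf 1\{T\subseteq G\}\prod_{k\in T}\big(q^{-c'_k}-1\big).$$
All terms are nonnegative, and those in which $T$ meets $\kappa_I$ vanish. By convexity $q^{-c'_k}-1\le c'_k/q$, so for every value of $c'$,
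$$\sum_T\big(q^{|T|}+q^s\big)\prod_{k\in T}\big(q^{-c'_k}-1\big)\le\prod_k(1+c'_k)+q^{\,s-\sum_kc'_k}\le e^s+1 .$$
Given $\kappa_I$, the vector $c'$ is independent of $\xi$. Applying (2) and summing over at most $K^m$ values of $k_I$ gives
$$\mathbb E\big[\mathbf 1\{\xi\text{ typical},\ \kappa_I\text{ distinct}\}\,q^{-c'(G)}\big]\le4^{2s}(e^s+1)\le100^s .$$
Markov's inequality finishes the proof. ∎

### B.2 Posterior Assignments Are Nearly Local

Fix a tree model $Q$ with $M\le e^s$. Let $z=(z_1,\dots,z_n)$ be the leaves that generate the visible words under $Q$. For a node $\nu$, let $n_\nu$ count the positions assigned to leaves in its subtree. Call $\nu$ *visited* if $n_\nu\ge1$.

The *shape* of $z$ on $I\subseteq[n]$ records, for each depth $j\in[D]$, the partition of $I$ according to the depth-$j$ ancestor of $z_i$. It does not record which nodes these ancestors are. The prior probability of $z$ has the form
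$$Q(z)=\Psi(\text{shape of $z$ on $[n]$})\prod_{\nu\text{ visited}}\psi_\nu(n_\nu).\tag{3}$$
For an exchangeable prior, take $\psi_\nu=1$. For a Dirichlet tree, let $\alpha_\nu$ be the Dirichlet parameter of $\nu$ at its parent, and let $\alpha^+_\nu$ be the sum of the parameters of its children. Then take $\Psi=1$ and $\psi_\nu(m)=(\alpha_\nu)_m/(\alpha_\nu^+)_m$, where $(\cdot)_m$ is the rising factorial. The numerator is omitted at the root and the denominator at the leaves.

We attach a word distribution $b_\nu$ to every node. At a leaf it is the topic. At an internal node of a Dirichlet tree it is $\sum_{\nu'}(\alpha_{\nu'}/\alpha_\nu^+)b_{\nu'}$, summed over the children. At the root of an exchangeable model it is the uniform average of the topics.

A *pattern* consists of an internal node $\nu$, a set $I\subseteq[n]$ with $|I|\le2s$, and a shape on $I$. An assignment $z$ *matches* the pattern if it has this shape on $I$, and $I$ is exactly the set of positions assigned to the subtrees of some children of $\nu$.

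**Lemma B.2.** *For every pattern there is a measure $\mu(\cdot\mid x_I)$ on assignments of $I$, of total mass at most $(n+1)^{2s}$ and depending on $x$ only through $x_I$, such that*
$$Q(z\text{ matches the pattern},\ z_I=\zeta\mid x)\le\mu(\zeta\mid x_I)\quad\text{for all }x,\zeta .$$

*Proof.* The shape divides $I$ into at most $2s$ blocks, one for each child of $\nu$ that is used. Fix a block $B$. Consider the assignments $\zeta$ of $B$ that have the prescribed shape and lie in the subtree of a single child $\mathrm{ch}(\zeta)$ of $\nu$. Define
$$Y(\zeta)=\prod_{\nu'}\psi_{\nu'}(n_{\nu'})\prod_{i\in B}b_{\zeta_i}(x_i).$$
The first product runs over the nodes of that subtree visited by $\zeta$, with counts computed from $\zeta$. Thus $Y$ depends on $x$ only through $x_B$.

For a child $j$ of $\nu$, let $Y_j=\sum_{\mathrm{ch}(\zeta)=j}Y(\zeta)$. Let $S$ consist of the $n$ children with the largest $Y_j$, or of all children if there are fewer. With the convention $0/0=0$, put
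$$\mu_B(\zeta)=\begin{cases}Y(\zeta)/Y_{\mathrm{ch}(\zeta)}&\text{if }\mathrm{ch}(\zeta)\in S,\\[2pt] Y(\zeta)\big/\sum_{j\notin S}Y_j&\text{otherwise.}\end{cases}$$
This measure has total mass at most $n+1$.

Now condition on $x$, on the match, and on $z$ outside $B$. Let $R$ be the set of children of $\nu$ used by positions outside $B$, so that $|R|\le n$. The possible values of $z_B$ are the assignments $\zeta$ above with $\mathrm{ch}(\zeta)\notin R$. They all give the same shape on $[n]$ and the same remaining factors in (3). The conditional probability of such a $\zeta$ is therefore
$$Y(\zeta)\Big/\sum_{j\notin R}Y_j .$$
The denominator is at least $Y_{\mathrm{ch}(\zeta)}$. By the choice of $S$, it is also at least $\sum_{j\notin S}Y_j$. So this probability is at most $\mu_B(\zeta)$.

By averaging, the same bound holds when we condition only on $x$, the match and the previous blocks. The chain rule gives the lemma with $\mu=\prod_B\mu_B$. ∎

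### B.3 One Assignment Covers Few Unseen Active Topics

**Lemma B.3.** *Draw $(\xi,\kappa,x)$ from the CTM, and then draw $z\sim Q(\cdot\mid x)$. With probability at least $1-1/n$, either $\mathcal E$ fails or the following holds. For all weights $W_\nu\ge0$ on the visited nodes with $\sum_\nu W_\nu\le D+1$, the measure $F=\sum_\nu W_\nu b_\nu$ satisfies*
$$\sum_{k\in G'}\min\{nF[k],1\}\le C\,\frac{n\log n}{\log K}.$$

*Proof.* A *bundle* is a list $\nu_1,\dots,\nu_m$ of $m\le s$ nodes, with repetitions allowed. Its vector is
$$c_k=\min\Big\{\sum_{l=1}^mb_{\nu_l}[k],\,1\Big\}.$$
This vector lies in $[0,1]^K$ and has sum at most $s$. Given $z$, call a bundle *admissible* if it is of one of two types:

- (i) it repeats a single node;
- (ii) for some pattern matched by $z$, each of its nodes is the depth-$j$ ancestor of $z_i$ for some $(i,j)\in I\times[D]$.

**Step 1: admissible bundles cover little.** Let $t=C_1s\log n/\log K$, with $C_1$ chosen below.

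There are at most $s(D+1)M$ bundles of type (i). Their vectors are deterministic, so Lemma B.1 applies to each with $I=\emptyset$.

A bundle of type (ii) is described by a pattern and a list of pairs $(i,j)$. The number of descriptions is at most
$$(D+1)M\cdot(n+1)^{2s}\cdot(2s)^{2sD}\cdot(2sD+1)^s\le n^{Cs}.$$
For a fixed description, $c$ is a function of $z_I$. Consider the random vector obtained by drawing $z_I$ instead from $\mu(\cdot\mid x_I)/(n+1)^{2s}$, and setting $c=0$ with the remaining probability. It satisfies the hypothesis of Lemma B.1. Since $z$ is independent of $(\xi,\kappa)$ given $x$, Lemma B.2 yields
$$\mathbb P\big(\mathcal E,\ z\text{ matches},\ c(G')\ge t\big)\le(n+1)^{2s}\,100^sq^t .$$

We have $q\le K^{-1/40}$, so $q^t\le n^{-C_1s/40}$. For large enough $C_1$, a union bound shows that with probability at least $1-1/n$, either $\mathcal E$ fails or every admissible bundle has $c(G')<t$.

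**Step 2: covering $F$ by admissible bundles.** Give each visited node $\lceil nW_\nu\rceil$ tokens. There are at most $2(D+1)n$ tokens in total.

Call a visited node *large* if $n_\nu>s$, and *small* otherwise. The root is large, and there are at most $(D+1)n/s$ large nodes. A *branch* is the subtree of a small node whose parent is large. Every small node lies in exactly one branch. Different branches contain disjoint sets of at most $s$ positions.

For each large node, greedily pack the branches rooted at its children into groups of at most $2s$ positions, so that all but at most one of these groups have more than $s$ positions. This creates at most $(D+2)n/s$ groups overall. Each group defines a pattern matched by $z$.

Split the tokens of each large node, and those of each group, into bundles of size $s$ and at most one smaller bundle. All these bundles are admissible. Their number is at most
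$$\frac{2(D+1)n}s+\frac{(D+1)n}s+\frac{(D+2)n}s=\frac{(4D+5)n}s.$$
The measure $nF$ is at most the sum of $b_\nu$ over all tokens, and $\min\{\cdot,1\}$ is subadditive. On the event of Step 1, the sum in the lemma is therefore at most $(4D+5)nt/s$ whenever $\mathcal E$ holds. ∎

### B.4 The Masked Word Receives Little Mass

**Lemma B.4.** *There are weights $W=(W_\nu)$ on the visited nodes, determined by $(z,\omega)$ and with $\sum_\nu W_\nu\le D+1$, such that $F=\sum_\nu W_\nu b_\nu$ has the following properties.*

1. *$Q(y=\cdot\mid z,W)\le F+(n+1)\,b_{\mathrm{root}}$ entrywise.*
2. *If $(\kappa,x,y)$ is drawn from the CTM and then $(z,W)\sim Q(\cdot\mid x,y)$, then*
$$\mathbb E\big[F[\kappa_{n+1}]\,\mathbf 1\{\kappa_1,\dots,\kappa_{n+1}\text{ distinct}\}\big]\le2^D(D+1)/n .$$

*Proof.* We define $W$ and an auxiliary measure $F^+$ in each of the two cases.

**Dirichlet trees.** Set $W_{\mathrm{root}}=1$. For each child $\nu'$ of a node $\nu$, set
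$$W_{\nu'}=W_\nu\,\frac{\alpha_{\nu'}+n_{\nu'}}{\alpha^+_\nu+n_\nu}.\tag{4}$$
The weights at each depth sum to one. By conjugacy, $Q(y=\cdot\mid z)=\sum_\ell W_\ell b_\ell$, summed over all leaves.

If $\nu'$ is an unvisited child of a visited node $\nu$, the leaves in its subtree contribute
$$W_{\nu'}b_{\nu'}\le W_\nu(\alpha_{\nu'}/\alpha_\nu^+)\,b_{\nu'}.$$
Summing over the unvisited children of $\nu$ gives at most $W_\nu b_\nu$. Keeping only the weights of visited nodes therefore gives property 1.

Now draw the assignments of all $n+1$ words from $Q(\cdot\mid x,y)$, and let $F^+$ be the same construction applied to them. When $\nu$ is visited by $z$, adding one word at most doubles the denominator in (4) and does not decrease the numerator. Hence $F\le2^DF^+$.

**Exchangeable priors.** Set $W_{\mathrm{root}}=0$, and $W_\ell=\omega_\ell$ for the visited leaves. Given $(z,W)$, the weights of the unvisited leaves are exchangeable. Their contribution to the law of $y$ is thus at most the average of their topics. If $j<M$ leaves are visited, this average is at most $\frac M{M-j}b_{\mathrm{root}}\le(n+1)b_{\mathrm{root}}$. This proves property 1.

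Draw $(z,\omega)$ from $Q(\cdot\mid x,y)$ and let $F^+=\sum_{\ell=1}^M\omega_\ell b_\ell$. Then $F\le F^+$.

**Property 2.** In both cases $F^+$ has total mass at most $D+1$. The CTM and $Q$ both treat the $n+1$ positions symmetrically. So the law of $(\kappa_1,\dots,\kappa_{n+1},F^+)$ is invariant under permutations of the $\kappa_i$. When the $\kappa_i$ are distinct, $\sum_iF^+[\kappa_i]\le D+1$. Averaging over $i$ and using $F\le2^DF^+$ proves property 2. ∎

### B.5 Proof of Theorem 4.1

Let $\tau=\frac1n\sqrt{\log K/\log n}$, so that $n\tau\ge1$. Take $W$ and $F$ from Lemma B.4. Let $\Omega$ be the event that $\mathcal E$ holds and $y$ is an anchor of a topic $k\in G'$ with $F[k]\le\tau$.

Fix $(\xi,\kappa_1,\dots,\kappa_n,x)$. For each word $y$, let $\theta_y\in[0,1]$ be the probability of $\Omega$ when $(z,W)\sim Q(\cdot\mid x,y)$. Then
$$1-\mathrm{TV}(f_Q(x),Aw)=\sum_y\min\{(Aw)_y,f_Q(x)_y\}\le\sum_y(Aw)_y(1-\theta_y)+\sum_yf_Q(x)_y\,\theta_y.\tag{5}$$

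**The first sum.** Its expectation is the probability that $\Omega$ fails when $y$ is drawn from the CTM. This requires one of the following events.

- The word $y$ is not an anchor. This has probability at most $1-a$.
- The vector $\xi$ is atypical, or two of $\kappa_1,\dots,\kappa_{n+1}$ coincide, or $\kappa_{n+1}\notin G$. By regularity, (T3) and (T4), this has probability at most $K^{-1/100}+n^2K^{-1/2}+K^{-1/64}\le3K^{-1/100}$.
- The topics are distinct and $F[\kappa_{n+1}]>\tau$. By Lemma B.4 and Markov's inequality, this has probability at most $C/(n\tau)$.

**The second sum.** Under $Q$, the words $x$ are independent of $(W,y)$ given $z$. Bayes' rule gives
$$f_Q(x)_y\;Q(z,dW\mid x,y)=Q(z,dW\mid x)\;Q(y\mid z,W).$$
By property 1 of Lemma B.4, the expectation of the second sum is at most
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k\in G'}\min\{F[k],\tau\}\Big]+(n+1)\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k\in G}b_{\mathrm{root}}[k]\Big],$$
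where now $(z,W)\sim Q(\cdot\mid x)$.

We have $\min\{F[k],\tau\}\le\tau\min\{nF[k],1\}$, and $F$ has mass at most $D+1$. Lemma B.3 therefore bounds the first term by
$$Cn\tau\,\frac{\log n}{\log K}+\frac{D+1}n.$$
By (2) with $I=\emptyset$ and $|T|=1$, the second term is at most $(n+1)q\le K^{-1/100}$.

**Conclusion.** Substituting these bounds and the value of $\tau$ into (5) gives
$$\mathbb E\,\mathrm{TV}(f_Q(x),Aw)\ge a-C\sqrt{\log n/\log K}.$$
By Theorem 3.1, $\mathbb E\,\mathrm{TV}(f^*(x),Aw)\le C/\sqrt r\le C/\log^3K$. The triangle inequality completes the proof. ∎

### B.6 Proof of Corollary 4.2

For large $K$ we have $n\le K^{7\gamma}$ and $r/\log^4K\ge K^\gamma$. Choose $\gamma\le1/1400$ with $C\sqrt{7\gamma}\le\delta$, where $C$ is the constant in Theorem 4.1 for $a=1$. The conditions of Definition 2.1 then hold.

Theorem 3.1 gives part 1, and Theorem 4.1 gives the TV bound in part 2. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ and Jensen's inequality give
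$$\delta\ge\tfrac12\exp\big(-(L(f_Q)-L(f^*))\big),$$
which is the loss bound. ∎

### B.7 Proof of Theorem 4.3

Take an $n^{-3}$-net of the ball of radius $n$ in $\mathbb R^r$, together with the origin. It can be chosen with at most $(3n^4)^r+1\le K^r$ points. Let $\xi'$ be the net point nearest to $\xi$. Then
$$\mathbb E\|\xi-\xi'\|\le n^{-3}+n^{-5}\,\mathbb E\|\xi\|^6\le2n^{-3}.$$

Let $Q$ be the pure topic model that draws $\xi'$ and emits all words from $Aw'$, where $w'=\mathrm{softmax}(\sigma U\xi')$. We have
$$\mathrm{KL}(Aw\,\|\,Aw')\le2\sigma\max_k|\langle u_k,\xi-\xi'\rangle|\le3\sigma\|\xi-\xi'\|.$$
By the chain rule, $L(f_Q)-L(f^*)$ is at most the KL divergence between the laws of $(x,y)$ under the CTM and under $Q$. By joint convexity of KL, this is at most $(n+1)\cdot6\sigma n^{-3}\le1/n$.

Finally, let $\pi$ be the law of $\xi'$. LDA with the same topics and parameters $\varepsilon\pi$ has predictions converging to $f_Q$ as $\varepsilon\to0$. There are finitely many documents and $f_Q$ is strictly positive, so the loss converges as well. ∎
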